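# IRREVERSIBILITY COSTS A SQUARE ROOT: THE EXACT DRIFT LAW FOR PROMOTE-ONLY MEMORY CONSOLIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that promotes items from memory into a shared classifier pays for each write, and pays again as the promoted items crowd one another. A recent paper shows that if promotions cannot be undone, no policy has a bounded competitive ratio. Its counterexample moves all demand from one item to another. We ask how far demand must move before irreversibility costs anything. Let $D$ bound the factor by which the relative demand for two items changes, and let $\chi$ bound the factor by which a price varies. For submodular crowding, which includes the error of every fixed-score classifier, the optimal deterministic promote-only ratio is exactly

$$\max\Big\{1+\chi,\ \frac{1+\sqrt{1+4D}}{2}\Big\}.$$

A polynomial-time policy attains it for any number of items, with no additive constant, against an optimum that may demote. At constant prices, the ski-rental factor of 2 therefore survives precisely up to $D=2$. Without submodularity the square root is lost: for top-two error the ratio is $\Theta(D)$, even with randomization. For $D\ge2$, the second term is also the optimal high-probability factor when demand is hidden and only sampled queries are seen.

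## 1 INTRODUCTION

A continual agent can answer a query from memory, for a small rent, or from its weights, after paying once to *promote* the item. Anonymous (2027), cited below as [PRB], models this choice as ski rental with *crowding*: items in the same classifier head cause errors on each other's queries. When crowding is folded into a price that varies by a factor $\chi$, the optimal deterministic ratio is $1+\chi$. When it is paid per query, every *one-way* policy, meaning one that never demotes, has an unbounded ratio. That paper concludes that promotions should be kept reversible.

Its adversary asks only about an item $k$, and then only about a neighbor $v$. The relative demand for the two items thus changes by an infinite factor. Undoing a write may be impractical, and a workload may change far less than that. *How much change in demand can a one-way policy survive?*

Two items suggest an answer. Suppose that $k$ and $v$ have equal rents and cannot usefully share the head. Let $k$ be queried $s$ times as often as $v$, and suppose this proportion may later change by a factor $D$. Promoting neither item costs $1+s$ times the optimum now. Promoting $k$ may cost $D/s$ times the optimum later. The two risks balance at $s(1+s)=D$, where both equal $(1+\sqrt{1+4D})/2$.

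Many items could make matters much worse. A group may be worth promoting when none of its members is, as with many items that all conflict with one rival. Commitments made under different demands could compound. The rent paid while waiting to justify a price could add to both losses. We show that none of these effects raises the ratio: two items are already the worst case.

The model and the $1+\chi$ lower-bound construction come from [PRB], and the other tools we borrow are credited in Section 2. To our knowledge, the question and the following results are new.

1. *The law* (Section 4). We determine the optimal deterministic ratio for every $\chi$ and $D$. The same family of policies gives the optimal trade-off between steady and drifting demand when $D$ is unknown.
2. *The reason* (Section 5). The square root depends on *shielding*, the effect by which one class absorbs the harm another would do. For a top-two classifier, shielding fails and the ratio becomes linear in $D$.
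3. *The samples* (Section 6). A policy that sees only individual queries, drawn from hidden and adaptively drifting distributions, attains the same drift factor asymptotically.

## 2 RELATED WORK

**Online algorithms.** The factor 2 for ski rental is due to Karlin et al. (1988). Under per-query crowding, [PRB] gives no competitive guarantee for one-way policies, and its deterministic guarantee with demotion is exponential in the number of items. When conflicts are absolute, the unpromoted items form a vertex cover. Boyar et al. (2022) show that if vertices arrive online and can only leave the cover, the ratio is $n-\Theta(1)$. In our problem the graph is known and the weights move. A square root of a fluctuation bound also governs online search, where one irrevocable choice is made (El-Yaniv et al., 2001). The two-item calculation above is a balance of that kind.

**Partial optimality.** Some variables of an optimization problem can be fixed without losing every optimum. Such *persistency* results go back to Nemhauser & Trotter (1975) and Hammer et al. (1984), and Kolmogorov (2012) extends them to bisubmodular relaxations. At parameter $L=1$, our potential is a doubled-variable relaxation of this type. Requiring a margin $L>1$ resembles the expansion lemma of Thomassé (2010). Angelidakis et al. (2019) study independent sets under multiplicative changes of weights, with the aim of solving stable instances offline. Our decisions must instead remain affordable under later weights, on arbitrary instances, however many are made.

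**Other borrowed tools.** Tracking a comparison set between a growing and a shrinking set is the double-greedy technique of Buchbinder et al. (2015). Our installments are marginal vectors of a convex game (Shapley, 1971). Section 5 uses the induced matchings of the hypercube recorded in Fox et al. (2015, Proposition 3.1). Hiding which induced matching will matter is a device from streaming lower bounds (Goel et al., 2012).

## 3 THE MODEL: DEMAND THAT MOVES, AND BY HOW MUCH

There is a set $V$ of $N$ items. The head $W\subseteq V$ starts empty. A query to $q$ costs

$$c_q(W)=\begin{cases}r_q&q\notin W,\\ f_q(W)&q\in W.\end{cases}$$

Here $r_q>0$ is the rent. The crowding $f_q$ is nondecreasing, with $f_q(\emptyset)=0$ and $f_q(S)=f_q(S\setminus\{q\})$. Items are promoted one at a time, and promoting $k$ costs $B_k(W)\in[C_k,\chi C_k]$, where $C_k>0$. Taking $f=0$ gives the lump model of [PRB], and taking $\chi=1$ gives its flow model. All these data are known to the policy.

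Queries arrive in periods. Period $t$ reveals a nonzero demand vector $\lambda_t\in\mathbb R_{\ge0}^V$. The policy updates its head to $W_t$ and pays $\lambda_t\cdot c(W_t)$. Future demands and the horizon are unknown.

**Definition 1 (Drift).** A sequence has *drift at most $D$* if

$$\lambda_t(i)\lambda_s(j)\le D\,\lambda_s(i)\lambda_t(j)\qquad\text{for all }s,t,i,j.$$

Total volume may change freely, and popularity may be arbitrarily skewed. We call $D=1$ *steady* demand. The flood of [PRB] has $D=\infty$.

**The benchmarks.** $\mathrm{OPT}$ is the cost of the best clairvoyant schedule that may promote and demote between periods, with demotion free. $\mathrm{OPT}_1\ge\mathrm{OPT}$ is the cost of the best one-way schedule. A policy has ratio $R$ if its expected cost is at most $R$ times the benchmark on every fixed finite sequence. In Sections 4 and 5, upper bounds hold against $\mathrm{OPT}$ and lower bounds against $\mathrm{OPT}_1$.

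**Which heads are covered.** Crowding is *submodular* if every $f_q$ is: a newcomer harms $q$ no more when other classes are already present. This is the general form of the shielding in Remark 1 of [PRB].

Suppose each class has a score that does not depend on $W$, and the head predicts its highest-scoring class, with ties broken in a fixed order. Let $K_q$ be the random set of classes that beat $q$ on an input of class $q$. If an error costs $\ell$, then

$$f_q(W)=\ell\,\Pr[K_q\cap W\neq\emptyset].$$

This is a coverage function, so it is submodular. The exact multi-class error of the balanced-prior Gaussian head in [PRB] has this form. The pairwise sums used in that paper's online analysis are also submodular.

## 4 THE DRIFT LAW: WHEN PROMOTION NEED NOT BE UNDONE

Break-even fails even under steady demand, because it eventually promotes both of two conflicting items, however rare one of them is. A good policy must also decide what it will never promote.

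**Brackets.** Put $g_q=\min(r_q,f_q)$ and define a vector $G(X,Y)$ by

$$G_q(X,Y)=\begin{cases}g_q(Y)&q\in X,\\ r_q&q\notin X.\end{cases}$$

A *bracket* is a pair $x=(I,P)$ with $I\subseteq P\subseteq V$. Items in $I$ are *admitted*, items outside $P$ are *barred*, and the rest are undecided. Write $(I,P)\preceq(I',P')$ if $I\subseteq I'$ and $P\supseteq P'$. Set

$$\mathrm{hi}(x)=G(I,P),\qquad \mathrm{lo}(x)=G(P,I),\qquad W(x)=\{q\in I:f_q(P)\le r_q\}.$$

The vector $\mathrm{hi}(x)$ bounds the cost of serving with head $W(x)$. The vector $\mathrm{lo}(x)$ is the cost that the decisions so far have made permanent. For a parameter $L\ge1$ and the current demand $\lambda$, define

$$\Psi(x)=\lambda\cdot\big(\mathrm{hi}(x)+L\,\mathrm{lo}(x)\big),$$

$$h(S)=\Psi(x)-\min\{\Psi(y):y\succeq x,\ y\text{ admits only items of }I\cup S\}.$$

Lowering $\Psi$ means saving at least $L$ for each unit of cost made permanent. The function $h(S)$ is the gain available if the items of $S$ may be admitted.

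**The bracket policy.** Start at $x_0=(\emptyset,V)$, with an empty fund for each item. Let $F$ be the set of items $k$ whose fund has reached $C_k$. In each period, run an internal clock from 0 to 1. At clock time 0, and whenever $F$ grows, do the following.

1. *Commit.* Replace $x$ by a minimizer of $\Psi$ among the brackets $y\succeq x$ that admit only items of $F$.
2. *Set installments.* List $V\setminus F$ as $k_1,k_2,\dots$ and let $F_i=F\cup\{k_1,\dots,k_i\}$. Using the new $x$, set $p_{k_i}=h(F_i)-h(F_{i-1})$, and set $p_k=0$ on $F$.

Between these events, fund $k$ grows at rate $p_k$. The funds are only bookkeeping. At clock time 1, promote the missing items of $W(x)$ and serve the period.

**Theorem 1 (One-way promotion survives drift).** *Let crowding be submodular and $L\ge\chi$. The bracket policy never demotes, and it runs in polynomial time given value oracles for the $f_q$. For every $D$ and every sequence of drift at most $D$,*

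$$\mathrm{cost}\le\max\{1+L,\ D/L\}\cdot\mathrm{OPT}.$$

Put plainly: $L$ sets the policy's caution, and a single choice gives a guarantee at every level of drift (proof in Appendix B).

**Theorem 2 (Two items give matching limits).** *Take two items with equal rents $r$, equal constant prices, and mutual crowding $\varphi\ge r$.*

*(a) For every $s\ge1$, a deterministic one-way policy either has ratio at least $1+s$ under steady demand, or has ratio at least $D/s$ at every drift bound $D$.*

*(b) Every randomized one-way policy has ratio at least $(1+\sqrt D)/2$ at drift bound $D$.*

*(c) On other two-item instances, without crowding and under steady demand, deterministic one-way policies have ratios arbitrarily close to $1+\chi$ or larger.*

The Gaussian example in Appendix E.2 of [PRB], with $\varphi\approx0.16$ and $r\approx0.10$, meets the hypothesis of (a) and (b).

**Corollary 3 (The drift law).** *Over instances with submodular crowding, the optimal deterministic one-way ratio at drift bound $D$ is*

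$$\max\Big\{1+\chi,\ \frac{1+\sqrt{1+4D}}2\Big\}.$$

*Moreover, for $L\ge1$, a deterministic one-way policy that guarantees $1+L$ under steady demand cannot guarantee less than $D/L$ at drift bound $D$.*

Put plainly: the agent pays the larger of the price penalty and the drift penalty. Per-query crowding leaves the bound $1+\chi$ intact exactly when $D\le\chi(1+\chi)$. At constant prices, a ninety-fold change in relative demand gives ratio 10, and randomization can never improve the ratio by more than a factor of two.

## 5 WHERE THE SQUARE ROOT COMES FROM: SHIELDING

Does the law hold for every head? Consider fixed scores under *top-two* error, where a query is wrong only if two classes in the head beat the true one. Two classes can now be harmless separately and harmful together.

**Theorem 4 (Without shielding, drift costs linearly).** *(a) For arbitrary nondecreasing crowding, some deterministic one-way policy has ratio at most $D+1+\chi$.*

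*(b) For every $D$ and $R<D/2$, there is a fixed-score head under top-two error, with equal rents and constant prices, on which no randomized one-way policy has ratio $R$ at drift bound $D$.*

Put plainly: bounded drift always gives a bounded ratio, but interactions among three items already change the exponent from $1/2$ to 1 (proof in Appendix C). The instance in (b) has many items and an error cost much larger than the rent. Theorem 1 is unaffected by either feature.

## 6 WHEN DEMAND IS ONLY SAMPLED

Now let each round bring a single query. Given the past, it is drawn from a distribution $\lambda_t$ that the adversary chooses adaptively and never reveals. The distributions have drift at most $D$ on every run. Let $\mathrm{OPT}_1(T)$ be the clairvoyant one-way optimum on the first $T$ realized queries, the benchmark in the impossibility theorem of [PRB].

**Theorem 5 (The same factor from samples).** *Let $D\ge2$, $\rho=(1+\sqrt{1+4D})/2$ and $\varepsilon,\delta\in(0,1)$. For every instance with submodular crowding, there are a deterministic one-way policy and a constant $K$, both independent of the distributions, such that with probability at least $1-\delta$,*

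$$\mathrm{cost}(T)\le(1+\varepsilon)\rho\,\mathrm{OPT}_1(T)+K\qquad\text{for all }T.$$

*For $\delta<1/3$, no factor below $\rho$ can be guaranteed on all instances, even by a randomized policy.*

Put plainly: independent queries from any fixed unknown distribution admit a factor $2+\varepsilon$, however rare the rarest item is (proof in Appendix D). The large ratios that [PRB] measures on Zipf streams concern one particular one-way rule, and do not conflict with this.

**Conclusion.** The need to undo a promotion is governed by how far relative demand can move. For heads with shielding, small drift adds nothing to the worst-case ratio and large drift costs its square root. The guarantee does not cover an item whose demand starts at zero and later becomes positive, since that is infinite drift. Two questions remain open: the exact ratio in expectation for randomized policies, and whether a constant ratio is possible from samples without the additive term.

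## REFERENCES

H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, and C. Dan. Bilu-Linial stability, certified algorithms and the independent set problem. *ESA*, 2019.

Anonymous. Promotion is rent-or-buy: Exact ledgers and competitive limits for memory consolidation in continual agents. Under review at *ICLR*, 2027. [PRB]

J. Boyar, L. M. Favrholdt, M. Kotrbčík, and K. S. Larsen. Relaxing the irrevocability requirement for online graph algorithms. *Algorithmica*, 84, 2022.

N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44, 2015.

R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.

J. Fox, H. Huang, and B. Sudakov. On graphs decomposable into induced matchings of linear sizes. arXiv:1512.07852, 2015.

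A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.

P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28, 1984.

A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 3, 1988.

V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics*, 160, 2012.

G. L. Nemhauser and L. E. Trotter. Vertex packings: Structural properties and algorithms. *Mathematical Programming*, 8, 1975.

A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory B*, 80, 2000.

L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1, 1971.

S. Thomassé. A $4k^2$ kernel for feedback vertex set. *ACM Transactions on Algorithms*, 6, 2010.

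## A PROOFS OF THE BRACKET LEMMAS

Vector inequalities are coordinatewise.

**Transferring an inequality.** Under Definition 1, all demand vectors have the same support. If $\mu$ is the least value of $\lambda_t(j)/\lambda_s(j)$ on that support, then $\mu\lambda_s\le\lambda_t\le D\mu\lambda_s$. Hence, for vectors $a,b\ge0$ and a scalar $\theta\ge0$,

$$\lambda_s\cdot a\le\theta\,\lambda_s\cdot b\quad\Longrightarrow\quad\lambda_t\cdot a\le D\theta\,\lambda_t\cdot b.\tag{1}$$

**Monotonicity.** For the rest of this appendix, crowding is submodular. Truncation preserves monotone submodularity, so each $g_q$ is nondecreasing and submodular. Since $g_q\le r_q$, the vector $G(X,Y)$ is nonincreasing in $X$ and nondecreasing in $Y$. Thus, along $\preceq$, hi falls, lo rises, and $W(x)$ grows. Also

$$c(W(x))\le\mathrm{hi}(x).\tag{2}$$

Indeed, an item of $W(x)$ costs at most $f_q(P)=g_q(P)$, and every other item has $\mathrm{hi}_q(x)=r_q$.

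**Comparison sets.** For $O\subseteq V$, let $\bar c(O)=G(O,O)\le c(O)$. For $x=(I,P)$, let

$$O_x=(O\cap P)\cup I.$$

This set obeys the decisions of $x$ and follows $O$ elsewhere. Since $x\preceq(O_x,O_x)$, we have $\mathrm{lo}(x)\le\bar c(O_x)$.

A *step* is a pair of brackets $x=(I_0,P_0)\preceq y=(I_1,P_1)$. Its *agreeing part* makes only those new decisions that agree with $O$:

$$z=\big(I_0\cup(I_1\cap O),\ P_1\cup(P_0\cap O)\big).$$

Then $x\preceq z\preceq y$ and $O_z=O_x$. The *harm* and *saving* of the remaining decisions are

$$a=\mathrm{lo}(y)-\mathrm{lo}(z)\ge0,\qquad b=\mathrm{hi}(z)-\mathrm{hi}(y)\ge0.$$

By definition,

$$\Psi(z)-\Psi(y)=\lambda\cdot(b-La).\tag{3}$$

**Lemma 6 (Exchange).** *For every step and every $O$, $\ \bar c(O_y)-\bar c(O_x)\le a-b$.*

*Proof.* Write $z=(I,P)$ and $Q=O_x$, so that $I\subseteq Q\subseteq P$. Then $y=(I\cup S,P\setminus Z)$ for some $S\subseteq P\setminus Q$ and $Z\subseteq Q\setminus I$. Moreover, $O_y=Q':=(Q\cup S)\setminus Z\subseteq P\setminus Z$. Let $d_q=\bar c_q(Q')-\bar c_q(Q)$. There are four cases.

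- If $q\notin Q\cup S$, then $d_q=b_q=0$.
- If $q\in S$, then $d_q=g_q(Q')-r_q\le g_q(P\setminus Z)-r_q=-b_q$.
- If $q\in Z$, then $b_q=0$ and $d_q=r_q-g_q(Q)\le r_q-g_q(I)=a_q$.
- If $q\in Q\setminus Z$, two uses of submodularity give
$$\begin{aligned}d_q&=[g_q(Q\cup S)-g_q(Q)]-[g_q(Q'\cup Z)-g_q(Q')]\\&\le[g_q(I\cup S)-g_q(I)]-[g_q(P)-g_q(P\setminus Z)].\end{aligned}$$
The first difference on the last line is $a_q$. The second equals $b_q$ if $q\in I$, and is at least $0=b_q$ otherwise. □

**Lemma 7 (Commitments do not compound).** *Let a chain of steps lead from $x_0$ to $x$. Let $\hat a$ and $\hat b$ be the sums of their harms and savings with respect to $O$. Then $\hat a\le\mathrm{lo}(x)$, $\hat b\le\bar c(O)$, and*

$$(1+L)\bar c(O_x)-L\,\mathrm{lo}(x)\le(1+L)\big(\bar c(O)-\hat b\big)+\hat a.$$

*Proof.* Summing Lemma 6 gives $\bar c(O_x)\le\bar c(O)+\hat a-\hat b$. Each harm is at most the increase of lo over its step, and $\mathrm{lo}(x_0)=0$. Hence $\hat a\le\mathrm{lo}(x)\le\bar c(O_x)$. Together these give $\hat b\le\bar c(O)$. For the display, multiply the first inequality by $1+L$ and use $L\,\mathrm{lo}(x)\ge L\hat a$. □

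**Lemma 8 (Gains are supermodular).** *For $L\ge1$ and every bracket $x=(I,P)$, the function $h$ is nondecreasing and supermodular. Its value and a minimizing bracket can be found by one submodular minimization.*

*Proof.* Monotonicity is immediate. Extend $\Psi$ to all pairs $(X,Y)$ of sets between $I$ and $P$, nested or not, by

$$\Psi(X,Y)=\lambda\cdot\big(G(X,Y)+L\,G(Y,X)\big).$$

*The extension is submodular.* We have

$$G(X\cup X',Y\cap Y')+G(X\cap X',Y\cup Y')\le G(X,Y)+G(X',Y').$$

In coordinate $q$, this is submodularity of $g_q$ if $q$ lies in both $X$ and $X'$. It is monotonicity if $q$ lies in exactly one, and an equality otherwise. Applying it also to $(Y,X)$ and $(Y',X')$ shows that $\Psi$ satisfies the same inequality.

*The extension has the same minimum.* Replace $(X,Y)$ by the bracket $(X\cap Y,X\cup Y)$. The coefficient of $\lambda(q)$ falls by the following amount.

- For $q\in X\cap Y$: by $L[g_q(X)-g_q(X\cap Y)]-[g_q(X\cup Y)-g_q(Y)]\ge0$.
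- For $q\in Y\setminus X$: by $L[g_q(X)-g_q(X\cap Y)]\ge0$.
- For $q\in X\setminus Y$: by $g_q(Y)+(L-1)r_q-Lg_q(X\cap Y)\ge(L-1)(r_q-g_q(Y))\ge0$.
- For any other $q$: by zero.

The replacement preserves the constraint $X\subseteq I\cup S$. So the minimum defining $h(S)$ may be taken over all pairs obeying that constraint. In the variables $X\setminus I$ and $P\setminus Y$, this is a submodular minimization on at most $2N$ elements.

Finally, let $(X,Y)$ and $(X',Y')$ be minimizers for $S$ and $S'$. Then $(X\cup X',Y\cap Y')$ is feasible for $S\cup S'$, and $(X\cap X',Y\cup Y')$ is feasible for $S\cap S'$. Therefore $h(S\cup S')+h(S\cap S')\ge h(S)+h(S')$. □

## B PROOFS OF THE DRIFT LAW

### B.1 Theorem 1: the upper bound

*Proof.* The head $W(x)$ only grows. Each period has at most $N+1$ events, and by Lemma 8 each needs $O(N)$ submodular minimizations. These take polynomial time (Schrijver, 2000).

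Put $R=\max\{1+L,D/L\}$ and $p(S)=\sum_{k\in S}p_k$. Fix a clock instant, with current demand $\lambda$, bracket $x$ and rates $p$, and fix any $O\subseteq V$.

*(i) Past decisions remain affordable.* At every commit step, the agreeing part was also a feasible choice. By (3), the step satisfied $L\,\lambda_s\cdot a\le\lambda_s\cdot b$ under the demand $\lambda_s$ of its period. Transferring by (1) and summing gives $\lambda\cdot\hat a\le(D/L)\,\lambda\cdot\hat b$. Since $0\le\hat b\le\bar c(O)$, Lemma 7 yields

$$\lambda\cdot\big[(1+L)\bar c(O_x)-L\,\mathrm{lo}(x)\big]\le R\,\lambda\cdot\bar c(O).\tag{4}$$

*(ii) Installments cover the postponed gains.* After a commit, $h(F)=0$. Thus $p\ge0$ and $p(V)=h(V)$. For $k_i\in O$, supermodularity gives

$$p_{k_i}\ge h\big(F\cup(O\cap F_i)\big)-h\big(F\cup(O\cap F_{i-1})\big).$$

Summing gives $p(O)\ge h(F\cup O)$.

Let $y$ minimize $\Psi$ over all brackets $y\succeq x$, so that $\Psi(y)=\Psi(x)-p(V)$. Let $z,a,b$ belong to the hypothetical step from $x$ to $y$. The bracket $z$ admits only items of $F\cup O$, so $\Psi(z)\ge\Psi(x)-p(O)$. By (3) and $L\ge1$,

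$$\lambda\cdot(b-a)\ge\lambda\cdot(b-La)\ge p(V)-p(O).$$

Compare $y$ with the bracket $(O_y,O_y)$ and apply Lemma 6:

$$\Psi(x)-p(V)\le(1+L)\,\lambda\cdot\bar c(O_y)\le(1+L)\big[\lambda\cdot\bar c(O_x)+p(O)-p(V)\big].$$

Expanding $\Psi(x)$ and using (4), we obtain

$$\lambda\cdot\mathrm{hi}(x)+L\,p(V)\le R\,\big[\lambda\cdot c(O)+p(O)\big].\tag{5}$$

*(iii) Summation.* In period $t$, let $O=O_t$ be the optimum's head. Integrate (5) over the clock and sum over periods.

Since hi only falls, (2) shows that the first term on the left covers the policy's service cost. Every promoted item $k$ has received installments totaling $C_k$, and costs at most $\chi C_k\le LC_k$. So the second term covers the policy's purchases.

Inside the bracket on the right, the first term sums to the optimum's service cost. Item $k$ receives at most $C_k$ over the whole run. So the second term sums to at most $\sum_{k\in\bigcup_tO_t}C_k$, which is at most the optimum's purchase cost. □

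### B.2 Theorem 2 and Corollary 3: the matching bounds

*Proof of Theorem 2.* For (a) and (b), scale so that $r=1$, and list demands in the order $(k,v)$. Once either item is in the head, every query to the other costs at least 1.

*(a)* Repeat the demand $(s,1)$ until the head is nonempty. If that never happens, the policy pays $1+s$ per period, while holding $k$ costs 1 per period.

If the head contains $k$, repeat $(s,D)$ from then on. The policy pays at least $D$ per period, while holding only $v$ costs $s$. If the head contains only $v$, repeat $(Ds,1)$. The two costs per period are then at least $Ds$ and exactly 1. Both sequences have drift at most $D$, and the prefix and prices become negligible as the horizon grows.

*(b)* Let $s=\sqrt D$, and present $M(s,1)$ followed by $M^2(1,s)$. Let $\pi$ be the probability that $k$ is in the head in the first period. As $M\to\infty$, the ratio on the first period alone is at least $\pi+(1-\pi)s-o(1)$. In the second period every head costs at least $M^2$, and a head containing $k$ costs at least $M^2s$. So the ratio on both periods is at least $\pi s+1-\pi-o(1)$. The two bounds sum to $1+s-o(1)$.

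*(c)* We adapt the forcing construction of [PRB] to steady demand. Both items have demand 1 in every period. Item 2 has rent $\epsilon$ and price $\epsilon^2$. Item 1 has rent $\epsilon^2$, and its price is $\chi$ if item 2 is in the head and 1 otherwise.

The one-period optimum is at most $2\epsilon^2$. So a policy with ratio below $1/(2\epsilon)$ must promote item 2, and not item 1, in the first period. If it never promotes item 1, its ratio is unbounded. If it does so in period $t$, stop there and put $u=t\epsilon^2$. The policy has paid $u+\chi$. The optimum either rents item 1 or promotes it first, and pays at most $\min(u,1)+\epsilon^2$. The ratio is at least $(1+\chi)/(1+\epsilon^2)$. Let $\epsilon\to0$. □

*Proof of Corollary 3.* Let $L_D>0$ solve $L_D(1+L_D)=D$, so that $1+L_D=(1+\sqrt{1+4D})/2$. Theorem 1 with $L=\max(\chi,L_D)$ gives the upper bound. The lower bound is Theorem 2(a) with $s=L_D$ when $L_D\ge\chi$, and Theorem 2(c) otherwise. For the last claim, let $s$ decrease to $L$ in Theorem 2(a). □

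## C PROOF OF THE SHIELDING THEOREM

*Proof of Theorem 4. (a)* Choose $J$ minimizing $\lambda_1\cdot c(J)$. Promote $q\in J$ in the first period in which its cumulative rent, including that period, would reach $C_q$. Promote nothing else.

Let $m_q=\min(C_q,r_q\sum_t\lambda_t(q))$. Every schedule either buys $q$ or always rents it, so $\sum_qm_q\le\mathrm{OPT}$. The policy's rents and purchases for items in $J$ total at most $(1+\chi)\sum_qm_q$. Its other costs in period $t$ are at most $\lambda_t\cdot c(J)$, by monotonicity. By (1), this is at most $D\,\lambda_t\cdot c(O)$ for every $O$. Summing proves (a).

*(b) The instance.* Let $m\ge2$, $n=2^m$ and $\epsilon=m^{-1/2}$. In the hypercube $\{0,1\}^m$, define

$$X_i=\Big\{u:\sum_{j\ne i}u_j\text{ is even}\Big\}.$$

Let $E_i$ be the set of hypercube edges with both ends in $X_i$. These all have direction $i$, and they form a matching of size $n/4$. The sets $E_i$ are disjoint. Put $E=\bigcup_iE_i$.

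The items are the vertices and the edges of $E$, each with rent and price 1. An input of a vertex class scores that class highest. An input of edge class $e=\{u,v\}$ scores exactly $u$ and $v$ above $e$. An error costs $D/\epsilon$. Under top-two error, vertices suffer no crowding, and

$$f_e(W)=(D/\epsilon)\,\mathbf 1[u,v\in W].$$

Suppose a randomized one-way policy has ratio $R\le D$, and let $M\ge2N$.

*First period.* Give each vertex demand $M$ and each edge demand $M\epsilon$. Holding all edges and all even-weight vertices costs at most $Mn/2+N\le Mn$. Let $\theta_i$ be the expected fraction of $E_i$ that the policy leaves outside the head. Then

$$M\epsilon\,\frac n4\sum_i\theta_i\le DMn.$$

So some $i$ has $\theta_i\le4D/(\epsilon m)=4D\epsilon$. This $i$ does not depend on the outcome of the policy's coins.

*Second period.* Give the vertices of $X_i$ demand $M^2D$, the other vertices $M^2$, and the edges $M^2\epsilon$. The drift is at most $D$.

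Each edge of $E_i$ in the head forces a cost of at least $M^2D$, either as rent on a missing endpoint or as its own crowding. These charges are disjoint because $E_i$ is a matching. The expected cost is therefore at least $(1-4D\epsilon)M^2Dn/4$.

The fixed head $X_i\cup(E\setminus E_i)$ suffers no crowding, and costs $M^2(n/2+\epsilon n/4)+O(M)$ in total. Letting $M\to\infty$ gives

$$R\ge\frac{(1-4D\epsilon)D}{2+\epsilon},$$

which tends to $D/2$ as $m\to\infty$. □

## D PROOF OF THE SAMPLING THEOREM

*Proof of Theorem 5.* Scale costs so that every $r_q\le1$. Put $L=\rho-1\ge1$, so that $D/L=\rho$. Choose $\eta\in(0,1/8]$ with $e^{4\eta}/(1-\eta)^2\le1+\varepsilon$, and define

$$s_j=\eta^{-1}\ln\big(16\cdot6^Nj^2/\delta\big),\qquad H_j=(N+3)\rho s_j/\eta.$$

*(i) The policy.* Work in blocks $j=1,2,\dots$, starting from $x_0$. In block $j$, serve with $W(x_{j-1})$ and count the queries in a vector $n_j$. End the block as soon as $n_j\cdot\mathrm{hi}(x_{j-1})\ge H_j$. Then choose $x_j\succeq x_{j-1}$ to minimize

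$$n_j\cdot\big(\mathrm{hi}(y)+L\,\mathrm{lo}(y)\big)+\rho s_j|y|,$$

where $|y|$ is the number of decided items.

*(ii) Concentration.* Let $\Lambda_j$ be the sum of the hidden distributions used so far in block $j$. Fix $w\in[0,1]^V$ at the start of the block. By convexity of the exponential, both

$$\exp\big(\eta\,n_j\cdot w-(e^\eta-1)\Lambda_j\cdot w\big)\quad\text{and}\quad\exp\big((1-e^{-\eta})\Lambda_j\cdot w-\eta\,n_j\cdot w\big)$$

are nonnegative supermartingales starting at 1. By Ville's inequality, each ever exceeds $e^{\eta s_j}$ with probability at most $e^{-\eta s_j}$. Outside these events,

$$n_j\cdot w\le e^\eta\Lambda_j\cdot w+s_j,\qquad \Lambda_j\cdot w\le e^\eta(n_j\cdot w+s_j).\tag{6}$$

For every $O$, apply this to the vectors $a,b$ of every possible step from $x_{j-1}$, and to the sums $\hat a,\hat b$ of the chain so far. These are at most $4\cdot6^N$ vectors. All are determined at the start of the block, and all lie in $[0,1]^V$ (the sums by Lemma 7). The total failure probability is at most $\sum_j\delta/(2j^2)<\delta$. Assume from now on that no failure occurs.

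*(iii) Decisions are safe.* Consider the step taken at the end of block $j$, and any $O$. If the step equals its agreeing part, then $a=b=0$. Otherwise it decides at least one more item, so optimality gives $n_j\cdot(b-La)\ge(1+L)s_j$. By (6),

$$e^\eta\Lambda_j\cdot b\ge n_j\cdot b-s_j\ge L(n_j\cdot a+s_j)\ge Le^{-\eta}\Lambda_j\cdot a.$$

In both cases, $\Lambda_j\cdot a\le e^{2\eta}L^{-1}\Lambda_j\cdot b$.

Summing Definition 1 over two blocks shows that the vectors $\Lambda_j$ also have drift at most $D$. By (1), the chain preceding any block $j$ therefore satisfies $\Lambda_j\cdot\hat a\le e^{2\eta}\rho\,\Lambda_j\cdot\hat b$. Using (6) again, and $e^{4\eta}<2$,

$$n_j\cdot\hat a\le e^{4\eta}\rho\,n_j\cdot\hat b+3\rho s_j.\tag{7}$$

*(iv) Quiet blocks are cheap.* Fix $T$ and an optimal one-way schedule. Call a completed block *quiet* if $x_j=x_{j-1}=:x$ and the optimum keeps one head $O$ throughout it. In such a block, $x$ was preferred to $(O_x,O_x)$. Lemma 7 and (7) give

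$$\begin{aligned}n_j\cdot\mathrm{hi}(x)&\le n_j\cdot\big[\rho\,\bar c(O_x)-L\,\mathrm{lo}(x)\big]+N\rho s_j\\&\le e^{4\eta}\rho\,n_j\cdot c(O)+\eta H_j.\end{aligned}$$

Since $H_j\le n_j\cdot\mathrm{hi}(x)$, the last term can be absorbed on the left.

*(v) Summation.* Let $U$ be the sum of $n_j\cdot\mathrm{hi}(x_{j-1})$ up to time $T$. Each completed block contributes at least 1, so at most $\lfloor U\rfloor+1$ blocks have begun. The bracket and the optimum each change at most $N$ times. Hence at most $2N+1$ blocks are not quiet, counting the unfinished one, and

$$U\le\frac{e^{4\eta}}{1-\eta}\,\rho\,\mathrm{OPT}_1(T)+(2N+1)\big(H_{\lfloor U\rfloor+1}+1\big).$$

Because $H_j$ grows logarithmically, the last term is at most $\eta U+K'$, where $K'$ depends only on $N,D,\eta,\delta$. By (2), the policy's cost is at most $U+\chi\sum_kC_k$. This proves the upper bound.

*(vi) Optimality.* Suppose a factor below $\rho$ is guaranteed on the instance of Theorem 2(a), with $\delta<1/3$. Draw queries in proportion $(L,1)$. If the head stays empty forever, the law of large numbers makes the limiting ratio at least $1+L=\rho$ almost surely. So that event has probability at most $\delta$.

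Since $(1-\delta)/2>\delta$, there are a fixed time and a fixed item such that the item is in the head at that time with probability greater than $\delta$. At that time, switch to proportion $(L,D)$ if the item is $k$, and to $(DL,1)$ if it is $v$. On the stated event, the limiting ratio is almost surely at least $D/L=\rho$. This contradicts the guarantee. □
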